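# Optimal rates for simultaneous critical values of $t$-tests in very high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Kosorok (2011) estimated the critical values at which $m$ $t$-tests, each based on $n$ observations, control the false discovery rate (FDR) and the tail probability of the false discovery proportion (FDTP). Under a fourth moment condition their estimates are consistent, with error $O_P(n^{-1/2}+m^{-1/2})$ if the proportion of alternatives is known. We construct a critical value that uses no normal approximation and no knowledge of this proportion. The error laws are unknown, may differ between tests, and need only have uniformly integrable squares. For all large $m$ and $n$, the FDR and FDTP are controlled at every configuration of means. If the errors have a density component and the nonzero standardized means exceed $\Delta/\sqrt n$, the term $n^{-1/2}$ disappears. For $\log m=o(n)$ and $(\log m)^{-1/2}\ll\Delta\ll(\log m)^{1/2}$, the minimax error is $\exp\{-(1+o(1))\Delta\sqrt{\log m}\}$, the same as for known normal errors. For strong signals, the error is $O(m^{-\kappa})$ for any $\kappa<1/2$. Consistent estimation is possible if and only if $\Delta^2\min(n,\log m)\to\infty$.

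## 1. Introduction

Microarray and imaging studies compute a $t$-statistic for each of a very large number $m$ of features, using a much smaller number $n$ of subjects. A common cut-off produces $R$ rejections, of which $V$ are false, and the false discovery proportion is $\mathrm{FDP}=V/(R\vee1)$. Benjamini and Hochberg [3] proposed controlling its mean, the FDR. Genovese and Wasserman [9] and Lehmann and Romano [12] studied $\mathrm{FDTP}=P(\mathrm{FDP}\ge\alpha)$. The latter authors also treated the $k$-familywise error rate, $k\text{-FWER}=P(V\ge k)$.

The cut-off that attains a given level depends on the null distributions of the statistics and on the proportion $\pi_1$ of alternatives. Cao and Kosorok [6] replaced the null distributions by the normal law. Their main result, Theorem 2.2, shows under a fourth moment condition that the resulting critical values are consistent whenever the estimate of $\pi_1$ is. They proved their estimate of $\pi_1$ consistent when the noncentrality parameters of all alternatives diverge. For known $\pi_1$ and independent hypotheses, they obtained the rate $n^{-1/2}+m^{-1/2}$ for the FDR and FDTP critical values. They left open higher-order accuracy, rates for dependent hypotheses, and the effect of estimating $\pi_1$.

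Several authors have refined the normal approximation. Fan, Hall and Yao [8] and Liu and Shao [13] showed that the bootstrap extends first-order validity from $\log m=o(n^{1/3})$ to $\log m=o(n^{1/2})$; the regularized bootstrap of [13] needs six moments. Jirak and Peer [11] calibrated the maximum of possibly dependent $t$-statistics by pooled Edgeworth expansions. Under a Cramér condition and more than $s+3$ moments, their truncation error is $n^{-(s+1)/2}$ up to logarithms. In this approach, each further power of $n$ requires further moments.

The proportion $\pi_1$ is best understood for normal errors. Jin [10] and Cai and Jin [5] estimated it by Fourier methods. The separation rates of Carpentier and Verzelen [7] correspond, for means that are zero or at least $\Delta$ in size, to an error $\exp(-c\Delta\sqrt{\log m})$ with an unspecified constant. For binomial data, Vinayak, Kong, Valiant and Kakade [16] showed that a population of means can be resolved at the scale $\{n\min(n,\log m)\}^{-1/2}$. These results use a known parametric family of errors.

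We show that the accuracy available for normal errors is also available for unknown, unequal error laws with two moments. Our contributions are the following. (1) We estimate the expected number of false discoveries with an error that contains no power of $n$. This needs no smoothness of the error laws. (2) We obtain a data-driven critical value that controls the FDR and FDTP for all configurations of means, and we bound its distance from the critical values of [6]. With a density component and a fixed gap $\Delta$, this distance is smaller than every power of $n$ once $\log m\gg(\log n)^2$. (3) We show that the exponent in this bound is optimal, and we find the exact condition for consistency.

The main new ingredient is a resampling scheme that estimates the law of a $t$-statistic from a fraction of its sample with exponentially small bias. Extrapolation of bootstrap estimates goes back to Bickel and Yahav [4], who relied on Edgeworth expansions. We use analytic continuation instead, with a conformal change of variable of the kind used by Barvinok [2].

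Section 2 contains the model, the procedure and the theorems. Section 3 discusses their scope. The proofs are in the Appendix.

## 2. One-sample $t$-test

We first define the target critical values and state the main theorem. We then construct the estimator on which it rests, and finally show that its rate is optimal.

### 2.1. Basic framework

We observe
$$X_{ij}=\mu_i+\sigma_i\epsilon_{ij},\qquad 1\le i\le m,\quad 1\le j\le n,$$
where $\sigma_i>0$ and the $\epsilon_{ij}$ are independent. The errors in row $i$ have law $P_i$, with mean zero and variance one. Put $H_i=1\{\mu_i\ne0\}$, $m_0=\sum_i(1-H_i)$ and $\delta_i=\sqrt n\mu_i/\sigma_i$.

We call $(\mu_i,\sigma_i,P_i)_{i\le m}$ a *configuration*. It is nonrandom and may change with $m$. By conditioning, this covers the hidden two-state model of [6], with any dependence among the $H_i$. Limits are taken as $m\to\infty$, with $n=n_m\to\infty$ at any speed.

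Let $T_i=\sqrt n\bar X_i/S_i$ be the usual $t$-statistic, with $0/0=0$ and $x/0=\pm\infty$ for $x\neq0$. Define
$$R(t)=\sum_i1\{|T_i|\ge t\},\qquad V(t)=\sum_i(1-H_i)1\{|T_i|\ge t\},$$
and, for fixed $\alpha,\gamma\in(0,1)$,
$$\hat p(t)=R(t)/m,\qquad p(t)=E\hat p(t),\qquad v(t)=EV(t)/m,\qquad G(t)=\alpha p(t)-v(t).$$
The critical values of [6, Theorem 2.1] for $\mathrm{FDR}\le\alpha$ and for $P(\mathrm{FDP}\ge\alpha)\le\gamma$ are
$$t^{fdr}=\inf\{t\ge0:G(t)\ge0\},\qquad t^{fdtp}=\inf\{t\ge0:mG(t)\ge z_\gamma s_m(t)\}.$$
Here $s_m^2(t)=\operatorname{Var}\{\alpha R(t)-V(t)\}\le m$, and $z_\gamma$ is the upper $\gamma$-quantile of a standard normal variable $Z$. We write $\phi$, $\Phi$ and $\bar\Phi$ for the density, distribution function and upper tail of $Z$.

We use three conditions.

- **(C1)** All $P_i$ belong to a fixed family $\mathcal P$ such that $\sup_{P\in\mathcal P}E_P\,\epsilon^21\{|\epsilon|>x\}\to0$ as $x\to\infty$.
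- **(C2)** We have $m_0\ge\alpha m$, and $|\delta_i|\ge c_0$ for at least $c_0m$ indices, where $c_0>0$ is fixed.
- **(C3)** For some $c_*>0$, each $P\in\mathcal P$ dominates $c_*$ times Lebesgue measure on some interval of length $c_*$.

Condition (C1) is weaker than a bound on fourth moments, and holds for any single law with finite variance. Condition (C2) is the empirical form of the assumptions $0<\pi_1<1-\alpha$ and (2.6) of [6]. A single law satisfies (C3) if it has a density that is continuous and positive at some point.

Constants $c,C>0$ may change from line to line. They depend only on $\mathcal P,\alpha,\gamma,c_0$ and the tuning constants. The phrase "for large $m$" and all $o(\cdot)$ terms are uniform over configurations.

### 2.2. Main results

Choose $L=L_m$ such that
$$L\to\infty,\qquad L\le\log m,\qquad L=o(n).$$
The choice $L=\min(\log m,n/\log n)$ is always allowed, and so is $L=\log m$ when $\log m=o(n)$.

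Choose also a pair of positive constants $(\zeta,\kappa)$ that is *admissible* in the sense of (2.4) below. Every $\zeta\in(0,1)$ belongs to an admissible pair, and so does every $\kappa\in(0,1/2)$. Put
$$\eta=e^{-\kappa L},\qquad \mathcal G=\{0,\eta,2\eta,\dots\}\cap[0,\sqrt L].$$

With the estimator $\hat v$ of Section 2.3, our critical value is
$$\hat t=\min\{t\in\mathcal G:\hat v(t)+2\eta\le\alpha\hat p(t)\}.\tag{2.1}$$
We reject hypothesis $i$ if $|T_i|\ge\hat t$, and reject nothing if the set in (2.1) is empty. Each test uses all $n$ observations.

The accuracy of $\hat t$ is measured by
$$r_m=\inf_{\Delta>0}\bigl\{\pi_m(\Delta)+e^{-\zeta\Delta\sqrt L}\bigr\}+e^{-\kappa L},\qquad \pi_m(\Delta)=\frac1m\#\{i:0<|\delta_i|<\Delta\}.$$
The procedure does not use $\mathcal P$, $c_0$, $\pi_1$ or $\Delta$.

**Theorem 2.1.** *Assume (C1). The following statements hold for large $m$.*

*(i) For every configuration, $P(\mathrm{FDP}\ge\alpha)\le e^{-m^c}\le\gamma$ and $\mathrm{FDR}\le\alpha$.*

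*(ii) If (C2) holds and $r_m\le c$, then, with probability at least $1-e^{-m^c}$,*
$$|\hat t-t^{fdr}|+|\hat t-t^{fdtp}|+|\mathrm{FDP}-\alpha|\le C(r_m+\omega_n),\tag{2.2}$$
*where $\omega_n\to0$ does not depend on the configuration. If fourth moments are bounded on $\mathcal P$, then $\omega_n=O(n^{-1/2})$.*

*(iii) If (C3) also holds, then (2.2) holds without the term $\omega_n$.*

By the Borel–Cantelli lemma, these bounds hold almost surely for all large $m$. In particular, suppose that (C1)–(C3) hold, that $L=\log m=o(n)$, and that all alternatives satisfy $|\delta_i|\ge\Delta$, where $\Delta^2\log m\to\infty$. Then
$$|\hat t-t^{fdr}|+|\hat t-t^{fdtp}|=O\bigl(e^{-\zeta\Delta\sqrt{\log m}}+m^{-\kappa}\bigr)\qquad\text{a.s.}\tag{2.3}$$
If $\Delta\gg\sqrt{\log m}$, as happens for fixed effect sizes, this gives $O(m^{-\kappa})$ for any $\kappa<1/2$.

**Remark 2.1.** Consistency needs only (C1), (C2) and $\pi_m(\Delta)\to0$ for some $\Delta\gg L^{-1/2}$. Thus the nonzero $\delta_i$ may stay bounded or tend to zero, whereas the fully data-driven result of [6] requires them to diverge.

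**Remark 2.2.** In [6], the pairs $(\mu_i,\sigma_i)$ are independent given $(H_i)$, and $G$ is averaged over them. By Hoeffding's inequality and the monotonicity of $p$ and $v$, averaging changes $G$ uniformly by $O(\sqrt{\log m/m})=o(\eta)$ almost surely. The proof of (2.2) therefore also covers the critical values defined in that way.

**Remark 2.3.** Consistency of a critical value does not imply FDTP control. Consider the FDTP cut-off $\tilde t$ of [6, Theorem 2.4], with normal errors and known $\pi_1$. It stays in a compact subset of $(0,\infty)$. Its definition and the left continuity of $\hat p$ give
$$\alpha\hat p(\tilde t)\le2(1-\pi_1)\bar\Phi(\tilde t)+O(m^{-1/2}).$$
On such a set, the Student tail exceeds the normal tail by at least $c/n$. Hence $\{V(\tilde t)-\alpha R(\tilde t)\}/m\ge c/n-O_P(m^{-1/2})$, and the FDTP tends to one when $m/n^2\to\infty$.

### 2.3. Estimating the number of false discoveries

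We have $v(t)=m^{-1}\sum_i1\{\mu_i=0\}P(|T_i|\ge t)$. We estimate the two factors of each summand from disjoint parts of row $i$. Fix $\lambda\in(0,1)$. The first $\lfloor(1-\lambda)n\rfloor$ observations serve for the probability, and the others for the indicator.

*The probability.* Let $q\ge2$ be the smallest integer with $(q-1)/(q+1)>\sqrt\lambda$, and put $N=\lfloor n/(q+1)\rfloor$. For $\theta\in[0,1]$, build a sample of size $n$ by reading $X_{i1},X_{i2},\dots$ in order. Start with $n-qN$ observations and append $N$ blocks of length $q$. Independently for each block, take the next $q$ observations with probability $\theta$; otherwise take $q$ copies of the next observation. Let $T_i(\theta)$ be the $t$-statistic of this sample. Then $T_i(1)=T_i$, while smaller values of $\theta$ use fewer observations.

We extrapolate from $\theta\le1-\sqrt\lambda$ to $\theta=1$ in the variable $y(\theta)=1-e^{-2q^2\theta}$. Put
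$$\bar y=y(1-\sqrt\lambda),\qquad y_*=y(1),\qquad y^\circ=1-e^{-2q^2-1},\qquad A=\frac{4\operatorname{arccosh}(2y_*/\bar y-1)}{\log(y^\circ/y_*)}.$$
The pair $(\zeta,\kappa)$ is *admissible* if, for some $\lambda\in(0,1)$,
$$\zeta^2/\lambda+2\kappa(1+A)<1.\tag{2.4}$$
Given $\zeta<1$, this holds with $\lambda>\zeta^2$ and small $\kappa$. As $\lambda\to0$, we have $q=2$ and $A\to0$. Hence, given $\kappa<1/2$, it holds with small $\lambda$ and $\zeta$. We fix $\lambda$ satisfying (2.4).

Let $D=\lceil4\kappa L/\log(y^\circ/y_*)\rceil$. For $0\le j\le D$, define
$$y_j=\frac{\bar y}2\Bigl(1+\cos\frac{j\pi}D\Bigr),\qquad \theta_j=-\frac{\log(1-y_j)}{2q^2},\qquad w_j=\prod_{l\ne j}\frac{y_*-y_l}{y_j-y_l}.$$
Fix a nondecreasing $C^2$ function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty]$. The function $\psi_t(x)=\Psi\{1+(|x|-t)/\eta\}$ satisfies
$$1\{|x|\ge t\}\le\psi_t(x)\le1\{|x|\ge t-\eta\}.\tag{2.5}$$
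With $E^*$ denoting expectation over the choice of block types, set
$$B_i(t)=\sum_{j=0}^Dw_j\,E^*\bigl[\psi_t(T_i(\theta_j))\,1\{\text{at most }(1-\lambda)n\text{ observations are read}\}\bigr].$$

*The indicator.* Choose $\rho>1$ so close to one that $\beta=\rho^5\zeta^2/\lambda$ satisfies
$$\beta+2\kappa(1+A)<1.\tag{2.6}$$
From the second part of row $i$, take $K=\lceil n^{1/3}L^{2/3}\rceil$ disjoint groups of size $\lceil(n/L)^{1/3}\rceil$. Let $\hat s_i^2$ be $\rho$ times the median of the group means of $X_{ij}^2$. There remain $n'=(\lambda+o(1))n$ observations. Divide them by $\hat s_i$ to obtain $Y_1,\dots,Y_{n'}$.

For a polynomial $Q(x)=\sum_la_lx^l$ of degree at most $n'$, let
$$U_i(Q)=\sum_la_l\binom{n'}l^{-1}\sum_{j_1<\dots<j_l}Y_{j_1}\cdots Y_{j_l},\tag{2.7}$$
with $U_i(Q)=0$ if $\hat s_i=0$. Given $\hat s_i>0$, this statistic is unbiased for $Q(\mu_i/\hat s_i)$, whatever the error law.

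Following the use of Chebyshev polynomials in support size estimation by Wu and Yang [17], we take $Q$ sharply peaked at zero. Let $\mathrm{Ch}_\ell$ be the Chebyshev polynomial of degree $\ell$, and let $d$ be the largest multiple of four not exceeding $\rho^2\zeta\sqrt{nL}$. For integers $0\le b\le L$, put $a=b/d$ and
$$Q_b(x)=\mathrm{Ch}_{d/4}^2\Bigl(\frac{1+a^2-2x^2}{1-a^2}\Bigr)\Big/\mathrm{Ch}_{d/4}^2\Bigl(\frac{1+a^2}{1-a^2}\Bigr).$$
Let $W_{ib}$ be $U_i(Q_b)$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda=Le^{\beta L}/\eta$. Finally, define
$$\hat v_b(t)=\frac1m\sum_{i=1}^mW_{ib}B_i(t),\qquad \hat v(t)=\min_{0\le b\le L}\hat v_b(t)+2\eta.$$

**Theorem 2.2.** *Assume (C1). For large $m$ and every configuration, with probability at least $1-e^{-m^c}$,*
$$v(t)\le\hat v(t)\le v(t-\eta)+11r_m\qquad\text{for all }t\in\mathcal G.$$

**Remark 2.4.** This theorem allows lattice errors. The term $\omega_n$ in (2.2) arises only in passing from $G$ to its first zero crossing. Taking $t=0$ shows that $\hat\pi_1=1-\hat v(0)$ is within $11r_m$ of the proportion of alternatives. When $r_m\to0$, it therefore also supplies the consistent estimate required by the $k$-FWER part of [6, Theorem 2.2].

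### 2.4. Consistency and optimal rate of convergence

Let $\mathcal C(\Delta)$ be the set of configurations that satisfy (C1), (C2) and $\pi_m(\Delta)=0$. Let $t^{or}$ denote either $t^{fdr}$ or $t^{fdtp}$. The minimax error is
$$\mathcal R_m(\Delta)=\inf\Bigl\{x:\ \sup_{\mathcal C(\Delta)}P(|\tilde t-t^{or}|>x)\le\tfrac13\ \text{ for some estimator }\tilde t\Bigr\}.$$

In this section, $\mathcal P$ satisfies (C1) and (C3) and contains the standardized versions of the laws $wN(1,1)+(1-w)N(-1,1)$, $0\le w\le1$. We take $c_0\le(1-\alpha)/8$, allow $\Delta$ to depend on $m$, and write $L_0=\min(n,\log m)$.

**Theorem 2.3.** *Let $\Delta^2=o(L_0)$ and $\zeta'>1$. Then, for large $m$,*
$$\mathcal R_m(\Delta)\ge c\exp\bigl(-\Delta\min\{\zeta'\sqrt{\log m},\,4\sqrt n\}\bigr).$$
*If $\log m=o(n)$, the bound holds even when the errors are known to be normal and all $\sigma_i=1$.*

The proof is by moment matching, as in [7, 16, 17].

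**Corollary 2.1.** *(i) $\mathcal R_m(\Delta)\to0$ if and only if $\Delta^2\min(n,\log m)\to\infty$.*

*(ii) If $\log m=o(n)$ and $(\log m)^{-1/2}\ll\Delta\ll(\log m)^{1/2}$, then*
$$\mathcal R_m(\Delta)=\exp\bigl\{-(1+o(1))\Delta\sqrt{\log m}\bigr\}.$$
*The same formula holds when the errors are known to be standard normal.*

## 3. Concluding remarks and discussion

For the FDR and FDTP, the accuracy of the normal approximation does not limit the accuracy of simultaneous critical values. In the range of Corollary 2.1(ii), ignorance of all $m$ error laws does not change the leading term of the optimal exponent.

The results are asymptotic, and we make no claim about performance at practical sample sizes. In particular, (2.4) forces $\kappa$ to be very small when $\zeta$ is close to one. Optimality is proved only for $\Delta^2=o(L_0)$. For strong signals, (2.3) improves on the rate $n^{-1/2}+m^{-1/2}$ when $m\ge n^{1+c}$, but it does not reach $m^{-1/2}$. As in [6], the rows are independent given the configuration. We have not treated two-sample statistics or enlarged the range $\log m=o(n^{1/3})$ for the $k$-FWER.

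## Appendix: Proofs of main results

We use three classical facts about polynomials; see [15]. For $g\geq0$, let $\mathcal E_g=\{\cos(\varphi+\mathrm ig'):\varphi\in\mathbb R,\ |g'|\le g\}$.

- **(P1)** A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{dg}$ on $\mathcal E_g$.
- **(P2)** For $g>0$, an entire function bounded by $B$ on $\mathcal E_g$ is within $2Be^{-dg}/(e^g-1)$ of a polynomial of degree at most $d$, uniformly on $[-1,1]$.
- **(P3)** Let $l_0,\dots,l_\ell$ be the Lagrange basis for the nodes $\cos(j\pi/\ell)$. For $x>1$, $l_j(x)$ has sign $(-1)^j$, so that $\sum_j|l_j(x)|=\mathrm{Ch}_\ell(x)=\cosh(\ell\operatorname{arccosh}x)$.

We also use the identity $\operatorname{arccosh}\{(1+a^2)/(1-a^2)\}=2\operatorname{artanh}a$. Since $K/L\to\infty$ and $n/L\to\infty$, the quantities $e^{-K}$ and $e^{-cn}$ are smaller than every power of $\eta$.

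### A.1. Preliminary lemmas

The first lemma is the usual median-of-means argument [14].

**Lemma A.1.** *Let $X=\mu+\sigma\epsilon$ with $\epsilon\sim P\in\mathcal P$, and fix $\rho>1$. Take $K$ disjoint groups of independent copies of $X$, with a common size that tends to infinity. For large $m$, with probability at least $1-e^{-K}$, more than half of the group means of $X^2$ lie in $[\rho^{-1}EX^2,\rho EX^2]$.*

*Proof.* By the Cauchy–Schwarz inequality, $X^2/EX^2\le1+\epsilon^2$. These ratios are thus uniformly integrable, and the weak law of large numbers holds uniformly. Each group mean misses the interval with probability at most some $\iota_m=o(1)$. At least half of them miss it with probability at most $2^K\iota_m^{K/2}\le e^{-K}$. $\square$

The next lemma is the key step. Its constants do not depend on the law of $Y$.

**Lemma A.2.** *Let $Y$ be a complex random variable with $|Y|=1$. Put $z=EY$ and*
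$$f(\theta)=z^{n-qN}\{\theta z^q+(1-\theta)EY^q\}^N.$$
*Then $|f(1)-\sum_jw_jf(\theta_j)|\le C\eta^4$. Moreover, $\sum_j|w_j|\le C\eta^{-A}$.*

*Proof.* Taylor's formula in the closed unit disc gives
$$|Y^q-z^q-qz^{q-1}(Y-z)|\le\tfrac12q^2|Y-z|^2.$$
Since $E|Y-z|^2=1-|z|^2\le2(1-|z|)$, we obtain $|EY^q-z^q|\le q^2(1-|z|)$.

For $\theta\in[0,1]$, the expression in braces has modulus at most one. For complex $\theta$ within distance $q^{-2}$ of $[0,1]$, its modulus is therefore at most $2-|z|$. As $n-qN\ge N$, for such $\theta$ we have
$$|f(\theta)|\le\{|z|(2-|z|)\}^N\le1.\tag{A.1}$$

Let $\theta(y)=-\log(1-y)/(2q^2)$, and let $F(y)=f(\theta(y))$, which is analytic for $|y|<1$. For $|y|\le y^\circ$,
$$-\frac{\log2}{2q^2}\le\operatorname{Re}\theta(y)\le1+\frac1{2q^2},\qquad|\operatorname{Im}\theta(y)|\le\frac{\pi}{4q^2}.$$
Thus $\theta(y)$ is within $q^{-2}$ of $[0,1]$, and $|F(y)|\le1$ by (A.1). Hermite's interpolation formula gives
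$$F(y_*)-\sum_jw_jF(y_j)=\frac1{2\pi\mathrm i}\oint_{|y|=y^\circ}\frac{F(y)}{y-y_*}\prod_{j=0}^D\frac{y_*-y_j}{y-y_j}\,dy.$$
Each factor of the product has modulus at most $(y_*-y_j)/(y^\circ-y_j)\le y_*/y^\circ$. The integral is therefore bounded by $C(y_*/y^\circ)^D\le C\eta^4$.

Finally, (P3) gives $\sum_j|w_j|=\mathrm{Ch}_D(2y_*/\bar y-1)\le C\eta^{-A}$. $\square$

**Lemma A.3.** *Under (C1), uniformly in $i$ and $t\in\mathcal G$,*
$$|B_i(t)|\le C\eta^{-A},\qquad EB_i(t)=E\psi_t(T_i)+o(\eta).$$

*Proof.* The first bound follows from Lemma A.2.

The scheme reads $n-(q-1)N'$ observations, where $N'$ is binomial with parameters $N$ and $1-\theta$. For $\theta\le1-\sqrt\lambda$, the choice of $q$ and Hoeffding's inequality show that this number exceeds $(1-\lambda)n$ with probability at most $e^{-cn}$. Removing the indicator from $B_i(t)$ thus changes its mean by $o(\eta)$. Since $\sum_jw_j=1$, it remains to prove that
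$$E\{1-\psi_t(T_i(1))\}-\sum_jw_jE\{1-\psi_t(T_i(\theta_j))\}=o(\eta).\tag{A.2}$$
This is trivial for $t=0$, so let $t\ge\eta$.

By scale invariance, assume that $nEX_{i1}^2=1$. Let $s_1$ and $s_2$ be the sum and the sum of squares of the constructed sample. When $s_2>0$,
$$T_i(\theta)=h(s_1/\sqrt{s_2}),\qquad h(x)=x\sqrt{(n-1)/(n-x^2)}.$$
The function $1-\psi_t\circ h$ vanishes for $|x|\ge2\sqrt L$, and we extend it by zero to $\mathbb R$. On $|x|\le2\sqrt L=o(\sqrt n)$, both $h'$ and $h''$ are bounded.

Choose a smooth $\chi\ge0$, supported on $[1/2,2]$, with $\sum_{l\in\mathbb Z}\chi(2^{-l}s)=1$ for $s>0$. Set
$$g_0(s_1,s_2)=\{1-\psi_t(h(s_1/\sqrt{s_2}))\}\chi(s_2).$$
This $C^2$ function has support of area $O(\sqrt L)$, and its derivatives of order at most two are $O(L\eta^{-2})$. By the Cauchy–Schwarz inequality and Plancherel's theorem, its Fourier transform satisfies
$$\|\hat g_0\|_1\le C\|(1+|u|^2)\hat g_0\|_2\le CL^2\eta^{-2}.$$
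The norm $\|\hat g_0\|_1$ is unchanged by invertible linear changes of $(s_1,s_2)$. Hence
$$g(s_1,s_2)=\sum_{|l|\le L}g_0(2^{-l/2}s_1,2^{-l}s_2)$$
satisfies $\|\hat g\|_1\le CL^3\eta^{-2}$.

The characteristic function of $(s_1,s_2)$ at $u$ is the function $f(\theta)$ of Lemma A.2, with $Y=\exp\{\mathrm i(u_1X_{i1}+u_2X_{i1}^2)\}$. By Fourier inversion, the left side of (A.2), with $g(s_1,s_2)$ in place of $1-\psi_t(T_i(\theta))$, is $O(L^3\eta^2)=o(\eta)$.

These two quantities lie in $[0,1]$ and agree when $2^{1-L}\le s_2\le2^{L-1}$. For every $\theta$ we have $Es_2=1$, so $P(s_2>2^{L-1})\le2^{1-L}$. The sample always contains $X_{i1},\dots,X_{iN}$. Lemma A.1, with $\rho=2$ and groups of size $\lfloor N/K\rfloor$, gives $s_2\ge N/(8n)\ge2^{1-L}$ with probability at least $1-e^{-K}$.

The replacement therefore costs at most $C\eta^{-A}(2^{-L}+e^{-K})$. This is $o(\eta)$, because $\kappa(1+A)<1/2<\log2$. $\square$

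The following bound is related to a coefficient bound for binomial data in [16, Lemma 4.4]. It needs only a second moment.

**Lemma A.4.** *Let $Y_1,\dots,Y_{n'}$ be i.i.d. real variables with mean $x$ and $EY_1^2\le1$. Let $Q$ be a real polynomial of degree at most $d<n'$, with $|Q|\le1$ on $[-1,1]$. Then the statistic $U$ in (2.7) satisfies*
$$EU=Q(x),\qquad EU^2\le1+e^2se^s,\quad\text{where } s=d^2/(n'-d).$$

*Proof.* The formula for $EU$ is immediate. Let $\tau^2=\operatorname{Var}Y_1\le1-x^2$. We may assume that $\tau>0$. Expanding (2.7) about $x$ gives
$$U=\sum_{l=0}^d\frac{Q^{(l)}(x)}{l!}\binom{n'}l^{-1}\sum_{j_1<\dots<j_l}(Y_{j_1}-x)\cdots(Y_{j_l}-x).$$
The products are orthogonal. Hence $EU^2=\sum_l\binom{n'}l^{-1}b_l^2$, where $b_l$ is the coefficient of $h^l$ in $Q(x+\tau h)$.

For complex $h$, write $x+\tau h=\cos(\varphi+\mathrm ig)$ with $g\ge0$. Then
$$\tau^2|h|^2=(\cos\varphi-x\cosh g)^2+(1-x^2)\sinh^2g\ge\tau^2g^2.$$
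By (P1), $|Q(x+\tau h)|\le e^{d|h|}$. Cauchy's estimate on the circle $|h|=l/d$ gives $|b_l|\le(ed/l)^l$ for $l\ge1$. Using $\binom{n'}l\ge(n'-d)^l/l!$ and $l!\le e\sqrt l\,(l/e)^l$, we conclude that
$$EU^2\le1+\sum_{l\ge1}l!\,(e/l)^{2l}s^l\le1+e^2\sum_{l\ge1}\frac{l\,s^l}{l!}=1+e^2se^s.\qquad\square$$

The normal law enters only through the next lemma, which controls the slope of $G$. Its last part uses the method of splitting and integration by parts; see Bally and Caramellino [1].

**Lemma A.5.** *Assume (C1) and fix $t_0>0$. There is a sequence $\omega_n\to0$ such that, for all $i$ and $0\le t<t'\le t_0$,*
$$\bigl|P(t\le|T_i|<t')-P(t\le|Z+\delta_i|<t')\bigr|\le o(1)(t'-t)+\omega_n.$$
*One may take $\omega_n=O(n^{-1/2})$ if fourth moments are bounded on $\mathcal P$, and $\omega_n=e^{-cn}$ under (C3).*

*Proof.* Drop the index $i$, take $\sigma=1$, and put $t_1=t_0+1$. When $S>0$, the event $T\le t$ is the event $\sqrt n\bar\epsilon-t(S-1)\le t-\delta$. Under (C1), Lindeberg's theorem and the convergence $S\to1$ in probability hold uniformly on $\mathcal P$. Therefore
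$$\sup_{|t|\le t_1}|P(T\le t)-\Phi(t-\delta)|\le\iota_n\to0,\tag{A.3}$$
uniformly in $\delta$ and $P$. This proves the first claim.

By [6, Lemma A.2], $|P(T\le t)-\Phi(t-\delta)|\le C(1+|t|)n^{-1/2}$ for all $t$ and $\delta$, where $C$ depends only on a bound for the fourth moment. This proves the second claim.

Now assume (C3). Let $h$ be the density proportional to $x^4(c_*-x)^4$ on $[0,c_*]$. It is $C^1$ on $\mathbb R$, and $\int|h'/h|^4h<\infty$. Each $P\in\mathcal P$ is a mixture that gives a fixed positive weight to a translate $h(\cdot-a_P)$. Let $J$ be the set of indices drawn from this component. The event $\Omega=\{|J|\ge cn\}$ has probability at least $1-e^{-cn}$.

On $\Omega$, define
$$\partial=\frac{\sqrt n}{|J|}\sum_{j\in J}\frac{\partial}{\partial\epsilon_j},\qquad\Xi=\frac{\sqrt n}{|J|}\sum_{j\in J}\frac{h'}h(\epsilon_j-a_P).$$
Given $J$, the summands of $\Xi$ are i.i.d. and centered, so $E[\Xi^4;\Omega]\le C$.

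The variable $\sqrt{n-1}\,S$ is the norm of an orthogonal projection of the sample, and $\partial$ differentiates along a vector of bounded length. Thus $|\partial S|\le Cn^{-1/2}$ and $|S\,\partial^2S|\le C/n$. Also, $S$ stays positive along almost every line in this direction, and $\partial T=(1-T\partial S)/S$. On $\{|T|<t_1\}$, for large $n$, the function $w=1/\partial T$ therefore satisfies $|w|\le2S$ and $|\partial w|\le C$.

For $\varphi\in C_c^1(-t_1,t_1)$, integration by parts given $J$ yields
$$E[\varphi'(T);\Omega]=E[w\,\partial\{\varphi(T)\};\Omega]=-E[\varphi(T)\Gamma],$$
where $\Gamma=(\partial w+w\Xi)1_\Omega1\{|T|<t_1\}$. Since $ES^2=1$, Hölder's inequality gives $E|\Gamma|^{4/3}\le C$.

It follows that the measure $P(T\in\cdot\,;\Omega)$ has a density $f$ on $(-t_1,t_1)$, with $f(t')-f(t)=E[\Gamma;t<T\le t']$. By Hölder's inequality and (A.3),
$$|f(t')-f(t)|\le C(t'-t+2\iota_n)^{1/4}.$$
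We may assume that $\iota_n\ge P(\Omega^c)$. By (A.3), the average of $f$ over $[t,t+\sqrt{\iota_n}]$ is then $\phi(t-\delta)+O(\sqrt{\iota_n})$. Hence $|f(t)-\phi(t-\delta)|\le C\iota_n^{1/8}$ for $|t|\le t_0$. Integrating this bound and adding $P(\Omega^c)$ proves the last claim. $\square$

The slope argument in the next proof is adapted from [6, Lemma A.7].

**Lemma A.6.** *Assume (C1) and (C2). There are constants $t_0,c_1,C>0$ such that the following holds for large $m$ and every $\xi>0$. The point $t_\xi=\inf\{t\ge0:G(t)\ge-\xi\}$ satisfies $t_\xi+c_1/4\le t_0$, and*
$$G(t)\le2(t-t_\xi)_++\omega_n\qquad\text{for }0\le t\le t_0,\tag{A.4}$$
$$G(t)\ge\xi\qquad\text{for }t_\xi+C(\xi+\omega_n)\le t\le t_\xi+c_1/4.\tag{A.5}$$

*Proof.* Define $G_*$ in the same way as $G$, with $Z+\delta_i$ in place of $T_i$. It is $1$-Lipschitz, and $G_*(0)=G(0)\le0$. Choose $t_0$ so large that
$$c_1=\alpha c_0\bar\Phi(t_0-c_0)-2\bar\Phi(t_0)>0.$$
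Then $G_*(t_0)\ge c_1$ by (C2). By Lemma A.5, the increments of $G$ and $G_*$ over $[t,t']\subset[0,t_0]$ differ by at most $o(1)(t'-t)+\omega_n$. In particular, $G-G_*=o(1)$ on $[0,t_0]$, so $t_\xi\le t_0$. As $G\le0$ on $\{0\}\cup[0,t_\xi)$, we obtain (A.4), and also $G_*(t_\xi)\le c_1/4$.

It follows that $G_*\le c_1/2$ on $I=[t_\xi,t_\xi+c_1/4]$, and hence that $I\subset[0,t_0)$. We have $G_*'(t)=2\phi(t)h(t)$, where
$$h(t)=\frac{m_0}m-\frac\alpha m\sum_ie^{-\delta_i^2/2}\cosh(\delta_it)$$
is nonincreasing on $[0,\infty)$. For $t\in I$,
$$c_1/2\le G_*(t_0)-G_*(t)\le h(t)\int_t^{t_0}2\phi(s)\,ds.$$
Thus $h(t)\ge c_1/2$ and $G_*'(t)\ge c_1\phi(t_0)$ on $I$. For $t'<t$ in $I$, this gives
$$G(t)-G(t')\ge\tfrac12c_1\phi(t_0)(t-t')-\omega_n.$$
Letting $t'$ tend to $t_\xi$ through points with $G(t')\ge-\xi$ proves (A.5). $\square$

### A.2. Proof of Theorem 2.1

We use Theorem 2.2, which is proved independently in Section A.3. Since $m\eta^2\ge m^{1-2\kappa}$ and $\kappa<1/2$, Hoeffding's inequality shows that
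$$|\hat p(t)-p(t)|\le\eta,\qquad|V(t)/m-v(t)|\le\eta\qquad\text{for all }t\in\mathcal G,$$
with probability at least $1-e^{-m^c}$. We work on the intersection of this event with that of Theorem 2.2, decreasing $c$ as needed.

If the set in (2.1) is nonempty, then
$$V(\hat t)/m\le\hat v(\hat t)+\eta\le\alpha\hat p(\hat t)-\eta.$$
Hence $\mathrm{FDP}\le\alpha-\eta$, and this also holds when nothing is rejected. Therefore $P(\mathrm{FDP}\ge\alpha)\le e^{-m^c}$ and $\mathrm{FDR}\le\alpha-\eta+e^{-m^c}\le\alpha$. This proves (i).

For (ii), put $\xi=16r_m+\omega_n$. Any point in the set in (2.1) satisfies $G(t)\ge\eta$. Conversely, let $t\le t_0$ be a grid point. Lemma A.5 gives $v(t-\eta)-v(t)\le2\eta+\omega_n$, so
$$\alpha\hat p(t)-\hat v(t)-2\eta\ge G(t)-11r_m-5\eta-\omega_n\ge G(t)-\xi.$$
Also, $|z_\gamma|s_m(t)/m\le\eta$ for large $m$.

Consider the three sets whose infima are $\hat t$, $t^{fdr}$ and $t^{fdtp}$. By the preceding bounds, each is contained in $\{G\ge-\xi\}$, and each contains every grid point $t\le t_0$ with $G(t)\ge\xi$. The grid has spacing $\eta\le\xi$ and extends beyond $t_0$. When $r_m$ is below a small constant, (A.5) therefore places all three infima in $[t_\xi,t_\xi+C\xi]\subset[0,t_0]$. This bounds the first two terms of (2.2).

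By (A.4), $G(\hat t)\le C\xi$. By Lemma A.5, $\hat p(\hat t)\ge p(t_0)-\eta\ge\bar\Phi(t_0)$. Hence
$$0\le\alpha-\mathrm{FDP}\le\frac{G(\hat t)+2\eta}{\hat p(\hat t)}\le C\xi,$$
which proves (ii). Under (C3), $\omega_n=e^{-cn}\le\eta\le r_m$, which proves (iii). $\square$

### A.3. Proof of Theorem 2.2

For large $m$, we have $a=b/d<1$ for all $b\le L$. The argument of the numerator of $Q_b$ decreases in $|x|$, and it lies in $[-1,1]$ when $a\le|x|\le1$. The denominator equals $\cosh^2\{(d/2)\operatorname{artanh}a\}\ge e^b/4$. Thus $Q_b$ has degree $d$, and
$$Q_b(0)=1,\qquad0\le Q_b\le1\ \text{ on }[-1,1],\qquad Q_b(x)\le4e^{-b}\ \text{ for }b/d\le|x|\le1.\tag{A.6}$$

By Lemma A.1, the event
$$\Omega_i=\{EX_{i1}^2\le\hat s_i^2\le\rho^2EX_{i1}^2\}$$
has probability at least $1-e^{-K}$. We have $d^2/(n'-d)=(1+o(1))\beta L/\rho$. Lemma A.4 therefore gives $E[U_i(Q_b)^2\mid\hat s_i]\le e^{\beta L}$ on $\Omega_i$, for large $m$.

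On $\Omega_i$, clipping changes the conditional mean by at most $e^{\beta L}/\Lambda=\eta/L$. Off $\Omega_i$, we use $|W_{ib}|\le\Lambda$. This gives
$$EW_{ib}=q_{ib}+o(\eta),\qquad EW_{ib}^2\le2e^{\beta L},$$
where $q_{ib}=E[Q_b(\mu_i/\hat s_i)\mid\Omega_i]$. By (A.6), $0\le q_{ib}\le1$, and $q_{ib}=1$ if $\mu_i=0$.

The statistics $W_{ib}$ and $B_i(t)$ use disjoint observations. By Lemma A.3,
$$E\hat v_b(t)=\frac1m\sum_iq_{ib}\,E\psi_t(T_i)+o(\eta).\tag{A.7}$$
The products $W_{ib}B_i(t)$ are independent over $i$. They are bounded by $C\Lambda\eta^{-A}$ and have variance at most $Ce^{\beta L}\eta^{-2A}$. Bernstein's inequality gives
$$P\bigl(|\hat v_b(t)-E\hat v_b(t)|>\eta\bigr)\le2\exp\bigl(-cL^{-1}m\,e^{-\{\beta+2\kappa(1+A)\}L}\bigr).$$
There are at most $m$ pairs $(b,t)$. By (2.6) and $L\le\log m$, all these deviations are at most $\eta$ with probability at least $1-e^{-m^c}$. On that event, (2.5) and (A.7) give $\hat v_b(t)\ge v(t)-2\eta$ for every $b$. Hence $\hat v(t)\ge v(t)$.

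For the upper bound, let $0<\Delta\le\sqrt L/\zeta$ and $b=\lfloor\zeta\Delta\sqrt L\rfloor$. Note that $\Delta^2=o(n)$. If $|\delta_i|\ge\Delta$, then on $\Omega_i$
$$\frac{d|\mu_i|}{\hat s_i}\ge\frac{d\Delta}{\rho\sqrt{n+\Delta^2}}=(1+o(1))\rho\zeta\Delta\sqrt L\ge b.$$
For such rows, (A.6) gives $q_{ib}\le4e^{-b}\le11e^{-\zeta\Delta\sqrt L}$. By (2.5) and (A.7),
$$\hat v(t)\le v(t-\eta)+\pi_m(\Delta)+11e^{-\zeta\Delta\sqrt L}+4\eta.$$
For $\Delta>\sqrt L/\zeta$, we apply this bound at $\sqrt L/\zeta$, at an additional cost of at most $11e^{-L}\le\eta$. Taking the infimum over $\Delta$ completes the proof. $\square$

### A.4. Proof of Theorem 2.3

Put $\xi_0=\exp(-\Delta\min\{\zeta'\sqrt{\log m},4\sqrt n\})$. Since $\log(1/\xi_0)=o(L_0)$ and $\omega_n=e^{-cn}$,
$$m^{-1/3}+\omega_n=o(\xi_0).\tag{A.8}$$

*Two priors.* Let $0<a<1/2$ and let $\ell\ge1$ be an integer. The map $z(x)=(1+a^2-2x^2)/(1-a^2)$ sends $[a,1]$ onto $[-1,1]$. Let $x_j\in[a,1]$ satisfy $z(x_j)=\cos(j\pi/\ell)$. With $[x]$ denoting the unit mass at $x$, define
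$$\nu=\frac1{\mathrm{Ch}_\ell(z(0))}\Bigl([0]-\sum_{j=0}^\ell l_j(z(0))\frac{[x_j]+[-x_j]}2\Bigr).$$
By symmetry and Lagrange's formula, $\nu$ annihilates all polynomials of degree at most $2\ell$. By (P3), its total variation norm satisfies $\|\nu\|\le2$, and
$$\nu\{0\}\ge\exp(-2\ell\operatorname{artanh}a).$$

Let $\Pi_0$ be uniform on $\{a\le|x|\le2\}$, and put $\varsigma=(1-\alpha)/4$. Define the probability measures
$$\Pi_\pm=\{1-\varsigma(1+\|\nu\|)\}[0]+\varsigma(\Pi_0+|\nu|\pm\nu).$$
Both give mass at least $\alpha+\varsigma$ to zero, mass at least $3\varsigma/4>c_0$ to $\{|x|\ge1/2\}$, and no mass to $\{0<|x|<a\}$. Moreover, $\Pi_+\{0\}-\Pi_-\{0\}=2\varsigma\nu\{0\}$.

We draw a parameter $x$ independently for each row from $\Pi_+$ or from $\Pi_-$. The law of the row given $x$ depends on which term attains the minimum in $\xi_0$.

*The case $4\sqrt n\le\zeta'\sqrt{\log m}$.* Take $\ell=\lceil n/2\rceil$ and $a=3\Delta/\sqrt n=o(1)$. Then $\nu\{0\}\ge\xi_0$. Given $x$, let each observation be the sum of a standard normal variable and an independent sign with mean $x/2$. Its variance lies in $[1,2]$, so $|x|\ge a$ implies $|\delta|\ge\Delta$. The joint density of a row is a polynomial in $x$ of degree $n$. Hence the two priors give exactly the same law for a row.

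*The case $4\sqrt n>\zeta'\sqrt{\log m}$.* Fix $1<\zeta_1<\zeta_2<\zeta'$, and take
$$\ell=\lceil(\log m)^2\rceil,\qquad M=\frac{2\ell}{\zeta_2\sqrt{\log m}},\qquad a=\Delta/M=o(1).$$
Again $\nu\{0\}\ge\xi_0$. Given $x$, let the observations be $N(Mx/\sqrt n,1)$, so that $\delta=Mx$. The sufficient statistic $\sqrt n\bar X_i$ has density $g_\pm(y)=\int\phi(y-Mx)\,\Pi_\pm(dx)$.

For $|u|\le\zeta_1\sqrt{\log m}$, (P2) with a small fixed $g$ gives
$$\Bigl|\int e^{\mathrm iuMx}\,\nu(dx)\Bigr|\le C\exp(|u|M\sinh g-2\ell g)\le Ce^{-c\ell}.$$
For all other $u$, the integral is at most $2$ in modulus. By Plancherel's theorem,
$$\int(g_+-g_-)^2\le Ce^{-c\ell}+C\int_{|u|>\zeta_1\sqrt{\log m}}e^{-u^2}du\le Cm^{-\zeta_1^2}.$$
For $|y|\le2M$, the component $\Pi_0$ gives $g_+(y)\ge\varsigma\phi(\Delta+1)/(4M)=m^{-o(1)}$. Since $\nu$ is supported on $[-1,1]$,
$$\int(\sqrt{g_+}-\sqrt{g_-})^2\le\int_{|y|\le2M}\frac{(g_+-g_-)^2}{g_+}+C\bar\Phi(M)=o(1/m).$$

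In both cases, the two laws of one row are thus at total variation distance $o(m^{-1/2})$, and the two laws of the whole data set are at distance $o(1)$.

*Separation of the critical values.* Let $p_\pm(t)$ be the probability that $|T_1|\ge t$ under the two mixtures. Then $\sup_t|p_+-p_-|=o(m^{-1/2})$. The function $p$ of the random configuration is the conditional mean of $\hat p$. Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give $E\sup_t|p-p_\pm|\le Cm^{-1/2}$.

There are therefore sets $\mathcal C_\pm\subset\mathcal C(\Delta)$, with prior probabilities tending to one, on which
$$\sup_t|p(t)-p_\pm(t)|+|m_0/m-\Pi_\pm\{0\}|\le m^{-1/3}.$$
Take any configuration from each set, with functions $G_+$ and $G_-$. Null rows have the same law in both, and $P(|T_i|\ge t_0)\ge\bar\Phi(t_0)$ by Lemma A.5. By (A.8), there is a constant $c_2\in(0,c_1]$ such that
$$G_+(t)\le G_-(t)-c_2\xi_0\qquad\text{for }0\le t\le t_0.$$

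Apply Lemma A.6 to $G_-$, with $\xi=(1+|z_\gamma|)/\sqrt m$. By (A.5) and (A.8), $t^{or}_-\le t_\xi+o(\xi_0)$. By (A.4), $G_+(t)<-\xi$ for all $t\le t_\xi+c_2\xi_0/4$. Hence $t^{or}_+-t^{or}_-\ge c_2\xi_0/5$ for every such pair of configurations.

Suppose that an estimator had error below $c_2\xi_0/10$ with probability at least $2/3$ throughout $\mathcal C(\Delta)$. It would give a test between the two mixtures whose error probabilities sum to at most $2/3+o(1)$. This is impossible, since their total variation distance tends to zero. When $\log m=o(n)$, only the normal construction is used, which proves the last assertion. $\square$

### A.5. Proof of Corollary 2.1

If $\Delta^2L_0$ is bounded along a subsequence, Theorem 2.3 bounds $\mathcal R_m(\Delta)$ away from zero along it. If $\Delta^2L_0\to\infty$, choose
$$L=\min\Bigl\{\log m,\ \frac{\sqrt n}{\min(1,\Delta)}\Bigr\}.$$
Then $L\to\infty$, $L=o(n)$ and $\Delta^2L\to\infty$. Thus $r_m\to0$ uniformly on $\mathcal C(\Delta)$, and Theorem 2.1 proves (i).

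For (ii), take $L=\log m$. The term $m^{-\kappa}$ is negligible, because $\Delta=o(\sqrt{\log m})$. For any $\zeta<1<\zeta'$ and large $m$, Theorems 2.1 and 2.3 give
$$c\,e^{-\zeta'\Delta\sqrt{\log m}}\le\mathcal R_m(\Delta)\le Ce^{-\zeta\Delta\sqrt{\log m}}.$$
Both bounds also hold in the normal submodel. Since $\Delta\sqrt{\log m}\to\infty$, the result follows. $\square$
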